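# The Regular Generalized Trust-Region Subproblem with Arbitrarily Many Linear Inequalities: Half of Them Can Be Kept and, under ETH, No Larger Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a quadratic function under one quadratic inequality and arbitrarily many linear inequalities. This problem is NP-hard. We ask how many of the linear inequalities can be satisfied, in polynomial time, by a point that obeys the quadratic constraint and is at least as good as the optimum. For feasible problems in which a nonnegative combination of the two Hessians is positive definite, we show that half of them can. The two quadratic requirements are met within a tolerance $\delta$, in time polynomial in the input length and $\log(1/\delta)$. We then obtain the same fraction for any fixed number of arbitrary quadratic inequalities with bounded coefficients and a solution in the unit box, in time polynomial in the input length and $1/\delta$. Finally, under the Exponential Time Hypothesis (ETH), no larger constant fraction is possible, even for maximizing the norm over the unit ball with a constant tolerance.

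**Keywords:** generalized trust-region subproblem; convex relaxation; maximum feasible subsystem; hardness of approximation

## 1. Introduction

We study the problem

$$
\begin{aligned}
p^*:=\inf\ \ & q_1(x):=x^TAx+2a^Tx\\
& q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& x\in P:=\{x\in\mathbb R^n: c_i^Tx\le d_i,\ i=1,\dots,m\},
\end{aligned}\tag{1}
$$

where the symmetric matrices $A$ and $B$ may be indefinite and $m\ge1$ is part of the input. Such problems determine the steps of trust-region methods for linearly constrained optimization [2]. They are NP-hard even if $A$ has only one negative eigenvalue [3].

Two kinds of tractable cases are well known. In the first, a convex relaxation is exact because the linear constraints are compatible with an extreme eigenspace [4,5]. Building on Reference [6], Almaadeed, Taati, Salahi and Hamdi [1] obtained such a result for indefinite $B$. They solve a convex quadratic relaxation (CQR) and move from its solution $y$ along a generalized eigenvector $z$ to the positive root of $q_2(y+\alpha z)=0$. This preserves the linear constraints if $c_i^Tz\le0$ for all $i$. In the second kind, the number of constraints, or of relevant faces of $P$, is small [7–9].

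The equation $q_2(y+\alpha z)=0$ also has a negative root. Whatever the signs of the $c_i^Tz$, each linear inequality holds at one of the two roots. This suggests the following question.

> With no condition on the vectors $c_i$, what fraction of the linear inequalities can be satisfied in polynomial time by a point $x$ with $q_2(x)\le0$ and $q_1(x)\le p^*$?

The CQR does not answer it, since the objective may increase at one of the roots (Example 1).

We are not aware of earlier work on this question. The closest results concern infeasible linear systems. There, half of the inequalities can be satisfied easily [10], and it is NP-hard to satisfy a fraction $1/2+\varepsilon$ when a fraction $1-\varepsilon$ can be satisfied [11,12]. That hardness disappears when all the inequalities can be satisfied, which is our situation. Related hardness results for spherical discrepancy [13], the $2\to4$ norm [14] and subspace distortion [15] concern the size of the numbers $c_i^Tx$, and not how many inequalities hold.

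We show that the answer is one half, in the following sense.

(i) Suppose that (1) is feasible and that $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$. We give a relaxation, at least as strong as the CQR, whose value is reached by a point satisfying $q_2\le0$ and half of the linear inequalities. Such a point can be computed, with tolerance $\delta$ in $q_1$ and $q_2$, in time polynomial in the input length and $\log(1/\delta)$.

(ii) The fraction does not decrease with the number of quadratic constraints. For any fixed number of them, with bounded coefficients and a solution in the unit box, half of the linear inequalities can be kept in time polynomial in the input length and $1/\delta$. No definiteness or constraint qualification is needed.

(iii) Under ETH, the fraction $1/2$ cannot be replaced by $1/2+\varepsilon$ in (i) or (ii), for any fixed $\varepsilon>0$. This holds even for $\delta=1/2$.

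Sections 2, 3 and 4 treat (i), (ii) and (iii), and each credits the tools it uses. The longer proofs are in Appendix A.

**Notation 1.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|$ the spectral norm of a matrix. A *chord* of a set is a segment, possibly a single point, whose ends lie in the set. In complexity statements the data are rational, $L$ is their bit length, and time is measured in the Turing model.

## 2. The Chord Relaxation and Half of the Linear Inequalities

This section uses two assumptions.

**Assumption 1** (regularity). *$A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$.*

**Assumption 2.** *Problem (1) is feasible.*

By continuity we may take $\hat\lambda>0$. The sets

$$F_t:=\{x: q_1(x)\le t,\ q_2(x)\le0\}$$

are compact, and they are empty for $t<t_0:=\min_x\,(q_1+\hat\lambda q_2)(x)$. For $0\le\theta\le1$, define

$$p_\theta:=\min\{q_1(x): q_2(x)\le0,\ c_i^Tx\le d_i\text{ for at least }\theta m\text{ indices } i\}.$$

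In particular, $p_1=p^*$.

The CQR of Reference [1] minimizes $t$ subject to $x\in P$ and $q_1(x)+\lambda q_2(x)\le t$ at the two ends of the interval $\{\lambda\ge0:A+\lambda B\succeq0\}$. An infinite end stands for the constraint $q_2(x)\le0$. We denote its value by $p_{\rm CQR}$ and compare it with the *chord relaxation*

$$p_c:=\inf\{t:\ P\cap\operatorname{conv}F_t\ne\emptyset\}.\tag{2}$$

To describe (2), fix $t>t_0$ and put

$$
g_\lambda:=q_1-t+\lambda q_2,\qquad g_\infty:=q_2,\qquad
M_\lambda:=\begin{bmatrix}A+\lambda B&a+\lambda b\\ (a+\lambda b)^T&\lambda\beta-t\end{bmatrix}.
$$

The matrix $M_{\hat\lambda}$ has $n$ positive eigenvalues and one negative eigenvalue. Let $\mu_1$ be the largest zero of $\det M_\lambda$ in $[0,\hat\lambda)$, or $0$ if there is none. Let $\mu_2$ be its smallest zero in $(\hat\lambda,\infty)$, or $\infty$ if there is none. Set

$$R_t:=\{x:g_{\mu_1}(x)\le0,\ g_{\mu_2}(x)\le0\}.$$

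The next lemma is a form of Yıldıran's theorem on two quadratic inequalities [16]; see also Reference [17]. We include a proof because the algorithm needs the chords explicitly.

**Lemma 1.** *Let Assumption 1 hold, let $t>t_0$, and let $F_t\neq\emptyset$. Then $R_t=\operatorname{conv}F_t$, and every point of $R_t$ lies on a chord of $F_t$.*

**Proof.** See Appendix A.1. ∎

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\max\{p_{\rm CQR},\,p_{1/2}\}\le p_c\le p^*.$$

*More precisely, there are points $x^-,x^+$ with $q_1(x^\pm)\le p_c$ and $q_2(x^\pm)\le0$ such that every linear inequality valid for $P$ holds at $x^-$ or at $x^+$.*

**Proof.** Clearly $t_0\le p_c\le p^*$. The quadratic constraints of the CQR are convex and hold on $F_t$. They therefore hold on $\operatorname{conv}F_t$, which gives $p_{\rm CQR}\le p_c$.

For each $t>p_c$, Lemma 1 gives a chord of $F_t$ that meets $P$. As $t\downarrow p_c$, compactness gives a chord $[x^-,x^+]$ of $F_{p_c}$ that meets $P$. A linear inequality violated at both ends is violated on the whole chord, so it is not valid for $P$. Hence one end satisfies at least $m/2$ of the inequalities in (1), and $p_{1/2}\le p_c$. ∎

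Thus (2) is exact whenever the CQR is exact, and also whenever $m=1$. If the inequalities carry nonnegative weights, one of the same two points satisfies at least half of the total weight.

**Example 1.** Take the instance $q_1(x)=-\frac12x^2-\frac12x$, $q_2(x)=x^2-1$, $x\le\frac12$ of Reference [1]. Here $p_{\rm CQR}=-\frac34$, while $p_{1/2}=p_c=p^*=-\frac38$. Every point with $q_2\le0$ that reaches the CQR value violates the only linear inequality. Hence $p_{1/2}\le p_{\rm CQR}$ can fail.

**Theorem 2.** *Under Assumptions 1 and 2, and for $0<\delta<1$, one can compute in time polynomial in $L$ and $\log(1/\delta)$ rational points $x^-,x^+$ such that*

$$q_1(x^\pm)\le p^*+\delta,\qquad q_2(x^\pm)\le\delta,\qquad [x^-,x^+]\cap P\ne\emptyset .$$

*In particular, one of them satisfies at least $m/2$ of the linear inequalities exactly.*

**Proof.** See Appendix A.2. ∎

Theorem 1 also gives a result of S-lemma type that needs no condition on the $c_i$.

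**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $q_1(x)>t$ whenever $q_2(x)\le0$ and $x$ satisfies at least half of the linear inequalities. Then there are $s_1,\dots,s_m\ge0$ such that*

$$q_2(x)\le0,\quad\sum_{i=1}^m s_i(c_i^Tx-d_i)\le0\quad\Longrightarrow\quad q_1(x)>t.$$

**Proof.** We may assume $F_t\neq\emptyset$. Since $t<p_{1/2}\le p_c$, the function $\max_i(c_i^Tx-d_i)$ is positive on the compact convex set $\operatorname{conv}F_t$. By the minimax theorem, so is some convex combination of the functions $c_i^Tx-d_i$. ∎

## 3. Any Fixed Number of Quadratic Constraints

We now turn to the system

$$f_j(x):=x^TA_jx+2a_j^Tx+\beta_j\le0\quad(j=1,\dots,k),\qquad x\in P,\tag{3}$$

with arbitrary symmetric matrices $A_j$. A bound on a quadratic objective may be one of the constraints.

Lemma 1 does not extend to this setting. For example, a fixed number of quadratic inequalities can define the three vertices of a triangle, and the chords of this set miss the interior of the triangle. Descriptions of the convex hull by aggregated inequalities also need further hypotheses when $k\ge3$ [18,19].

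We therefore give up convexity of the relaxation and use all aggregations with boundedly many negative eigenvalues. For $\nu$ in the standard simplex $\Delta\subset\mathbb R^k$, put $f_\nu:=\sum_j\nu_jf_j$ and $A_\nu:=\sum_j\nu_jA_j$. Define the compact set

$$\Gamma:=\{\nu\in\Delta: A_\nu\text{ has at most }k^3\text{ negative eigenvalues}\}.$$

Sorting aggregations by their inertia is familiar from the topology of quadratic systems [20].

**Lemma 2.** *Let $y\in\mathbb R^n$ and $s\in\mathbb R$ satisfy $f_\nu(y)<s$ for all $\nu\in\Gamma$. Then there is $z$ with $f_j(y+z)\le s$ and $f_j(y-z)\le s$ for all $j$.*

**Proof.** See Appendix A.3. ∎

Finding such a point $y$ in $P$ is still a nonconvex problem. However, its optimality conditions involve only one aggregation, which has at most $k^4$ negative eigenvalues. These directions can be searched on a grid, as in Vavasis's method for indefinite quadratic programming [21].

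**Theorem 3.** *Fix $k$. Suppose that all entries of the $A_j$ and $a_j$ lie in $[-1,1]$ and that (3) has a solution in $[-1,1]^n$. For $0<\delta<1$, one can compute in time polynomial in $L$ and $1/\delta$ rational vectors $y\in P$ and $z$ such that*

$$f_j(y\pm z)\le\delta,\qquad j=1,\dots,k.$$

*In particular, one of the points $y\pm z$ satisfies at least $m/2$ of the linear inequalities exactly.*

**Proof.** See Appendix A.4. ∎

**Remark 1.** If some solution in the box has $f_j\le-\delta$ for all $j$, we can apply Theorem 3 to the functions $f_j+\delta$. The points $y\pm z$ then satisfy the quadratic inequalities exactly.

## 4. Optimality of the Fraction One Half

We use ETH in the following form: satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [22]. Our hard instances are

$$\min\ -|x|^2\quad\text{subject to}\quad|x|^2\le1,\quad c_i^Tx\le1,\ i=1,\dots,m.\tag{4}$$

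They satisfy Assumption 1, and the origin is strictly feasible.

**Theorem 4.** *Assume ETH, and fix $0<\varepsilon<1/2$ and $1<\omega<2$. No algorithm with running time $2^{O((\log L)^\omega)}$ distinguishes between the following two cases of (4):*

*(1) Some unit vector satisfies all the linear inequalities, so that $p^*=-1$.*

*(2) Every $x$ with $|x|\ge\varepsilon$ satisfies fewer than $(1/2+\varepsilon)m$ of them, so that $p_{1/2+\varepsilon}\ge-\varepsilon^2$.*

**Proof.** See Appendix A.5. ∎

The reduction starts from the hardness of optimization over product states [23,24]. Barak et al. [14] used the same starting point to show that a fourth moment is hard to approximate. We need two further properties. In case (1), every inequality must hold exactly, which we arrange with a polynomial that is bounded above. In case (2), we must control the whole distribution of the numbers $c_i^Tx$, for every $x$. For this we use the contraction criterion for Gaussian limits [25,26].

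**Corollary 2.** *Assume ETH, and fix $0<\varepsilon<1/2$. No polynomial-time algorithm finds, for every problem (1) satisfying Assumptions 1 and 2, a point with $q_1\le p^*+\frac12$ and $q_2\le\frac12$ that satisfies $(1/2+\varepsilon)m$ linear inequalities. The same holds in the setting of Theorem 3, already for $k=1$ and $\delta=\frac12$.*

**Proof.** Apply such an algorithm to (4), or to (3) with $f_1(x)=1-|x|^2$, and stop it at its time bound. In case (1) of Theorem 4, it returns a point with $|x|^2\ge\frac12$ that satisfies $(1/2+\varepsilon)m$ inequalities. In case (2), no such point exists. ∎

## 5. Conclusions

For feasible regular instances of (1), half of the linear inequalities can be kept at no loss in the objective, up to an exponentially small tolerance. For bounded systems with any fixed number of quadratic inequalities, the same holds with an inverse-polynomial tolerance. Under ETH, the fraction is optimal in both settings.

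Two questions remain open. We do not know whether half of the inequalities can be kept in time polynomial in $\log(1/\delta)$ for every fixed $k$. We also do not know whether the problem in Theorem 4 is NP-hard, since our reduction has subexponential size.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Write $\bar x=(x^T,1)^T$, so that $g_\lambda(x)=\bar x^TM_\lambda\bar x$. The inertia of $M_\lambda$ is constant on $(\mu_1,\mu_2)$, so $M_\lambda$ has $n$ positive eigenvalues there.

*Step 1: $\operatorname{conv}F_t\subseteq R_t$.* Let $u\ne v$ belong to $F_t$, and let $\lambda\in(\mu_1,\mu_2)$. If $\bar u^TM_\lambda\bar v=0$, then $M_\lambda$ is negative semidefinite on the plane spanned by $\bar u$ and $\bar v$. This contradicts its inertia. Hence $\bar u^TM_\lambda\bar v$ has constant sign on $(\mu_1,\mu_2)$. The sign is negative, because

$$2\bar u^TM_{\hat\lambda}\bar v=g_{\hat\lambda}(u)+g_{\hat\lambda}(v)-(u-v)^T(A+\hat\lambda B)(u-v)<0.$$

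Expanding $g_\lambda$ at a convex combination of points of $F_t$ now shows that $g_\lambda\le0$ on $\operatorname{conv}F_t$. Let $\lambda$ tend to $\mu_1$ and to $\mu_2$, dividing by $\lambda$ if $\mu_2=\infty$. This gives the inclusion.

*Step 2: every $y\in R_t\setminus F_t$ lies on a chord.* If $q_2(y)>0$, then $\mu_2<\infty$, and we put $\mu=\mu_2$. Otherwise $q_1(y)>t$. Then $g_{\mu_1}(y)\le0$ forces $\mu_1>0$ and $q_2(y)<0$, and we put $\mu=\mu_1$. In both cases $M_\mu$ is singular and

$$(\hat\lambda-\mu)\,q_2(y)<0.\tag{A1}$$

We construct $z\ne0$ such that

$$g_\mu(y+\alpha z)\le0\quad\text{for all }\alpha\in\mathbb R.\tag{A2}$$

Take a nonzero null vector $(w^T,w_0)^T$ of $M_\mu$. If $z:=w-w_0y$ is nonzero, then

$$\overline{y+\alpha z}=(1-\alpha w_0)\bar y+\alpha(w^T,w_0)^T.$$

Hence $g_\mu(y+\alpha z)=(1-\alpha w_0)^2g_\mu(y)\le0$.

If $w=w_0y$, then $M_\mu\bar y=0$, so $g_\mu(y+v)=v^T(A+\mu B)v$ for all $v$. Any $z\neq0$ with $z^T(A+\mu B)z\le0$ then satisfies (A2). One such vector is $z=u-y$ with $u\in F_t$.

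On the line $y+\mathbb Rz$ we have $(\hat\lambda-\mu)q_2=g_{\hat\lambda}-g_\mu\ge g_{\hat\lambda}$, which tends to $+\infty$ in both directions. By (A1), the equation $q_2(y+\alpha z)=0$ has roots $\alpha_-<0<\alpha_+$. At both roots, $q_1-t=g_\mu\le0$. Thus $y+\alpha_\pm z\in F_t$. This also proves $R_t\subseteq\operatorname{conv}F_t$. ∎

### Appendix A.2. Proof of Theorem 2

Here "poly" denotes a polynomial in $L$ and $\log(1/\delta)$. We may take $\delta$ to be a power of $1/2$. To find a rational $\hat\lambda>0$, isolate the zeros of $\det(A+\lambda B)$ and test one point in each of the intervals into which they divide $(0,\infty)$.

Let $x^*$ solve (1). Replace $q_2$ by $q_2-\delta/2$ in the definitions of $F_t$, $R_t$ and $t_0$. We give a polynomial-time test for rational $t$ that either fails or returns a chord of $F_t$ meeting $P$. It succeeds whenever $t\ge p^*+\delta/4$. For $t\le t_0$, it reports failure.

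*Finding a point of $P\cap R_t$.* The finite $\mu_j$ are algebraic numbers of degree at most $n+1$. Linear algebra and sign tests in each field $\mathbb Q(\mu_j)$ therefore take polynomial time.

The matrix of $g_{\mu_j}$ is a limit of positive multiples of matrices $M_\lambda$ with $\lambda\in(\mu_1,\mu_2)$. It thus has at most one negative eigenvalue. Symmetric elimination gives

$$g_{\mu_j}=\sum_{r\ge1}e_rl_r^2-e_0l_0^2,$$

with affine functions $l_r$ and numbers $e_r\ge0$. Hence $\{g_{\mu_j}\le0\}$ is the union of the two convex sets

$$\Big\{\big(\textstyle\sum_{r\ge1}e_rl_r^2\big)^{1/2}\le\pm\sqrt{e_0}\,l_0\Big\}.$$

So $R_t$ is a union of four convex sets with polynomial-time membership and separation.

Let $P'$ be the intersection of $P$ with a rational box of size $2^{\rm poly}$ containing the ellipsoid $\{g_{\hat\lambda}\le0\}$. Suppose that $t\ge p^*+\delta/4$. Then $x^*\in P'$, and $x^*$ satisfies both inequalities of $F_t$ with margin $\delta/4$. So $F_t$ contains a ball of radius $2^{-\rm poly}$ about $x^*$.

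The rational polytope $P'$ contains a ball of radius $2^{-\rm poly}$ relative to its affine hull. Shrinking this ball towards $x^*$ shows that $P'\cap F_t$ also contains such a ball. Hence one of the four convex sets meets $P'$ in relative volume at least $2^{-\rm poly}$.

Run the ellipsoid method [27] in the affine hull of $P'$ on each of the four sets. Within a prescribed polynomial number of steps it finds a rational $y\in P\cap R_t$. If $P'$ is a single point, test that point directly.

*Finding the chord.* If $y\in F_t$, return $[y,y]$. Otherwise follow Step 2 of Appendix A.1. This requires a null vector, possibly one symmetric elimination, and the roots of one quadratic equation. The test reports failure if $y$ or $z$ is not found.

*Bisection.* A feasible system of linear inequalities and one quadratic inequality has a rational solution of polynomial size [28]. Hence $t_0\le p^*\le2^{\rm poly}$. Bisect, keeping a failed test at the lower end and a successful one at the upper end, until the interval has length at most $\delta/4$. The upper end then satisfies $t\le p^*+\delta/2$.

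Finally, round $z$ and $\alpha_\pm$ to rationals, preserving the signs of $\alpha_\pm$ and changing the values of $q_1$ and $q_2$ by at most $\delta/2$. The rounded segment still contains $y\in P$. ∎

### Appendix A.3. Proof of Lemma 2

We use Bárány's colorful Carathéodory theorem for cones [29]. It states that if $w\in\mathbb R^k$ lies in the convex cone generated by each of the sets $S_1,\dots,S_k$, then $w=\sum_i\tau_iv_i$ for some $v_i\in S_i$ and $\tau_i\ge0$.

Put $Q(z):=(z^TA_jz)_{j=1}^k$ and $w:=(s-f_j(y))_{j=1}^k$. We construct sets $Z_1,\dots,Z_k\subset\mathbb R^n$ with at most $k$ elements each. Given $Z_1,\dots,Z_{i-1}$, let

$$V_i:=\{z:\ \nabla f_j(y)^Tz=0,\ \ z^TA_jz'=0\ \text{ for all } j\text{ and all } z'\in Z_1\cup\dots\cup Z_{i-1}\}.$$

Its codimension is at most $k+(k-1)k^2\le k^3$. Let $K_i$ be the convex cone generated by $Q(V_i)$ and the unit vectors $e_1,\dots,e_k$.

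Suppose that $w\notin K_i$. Separation gives $\nu\neq0$ with $\nu^Tw\le0\le\nu^Tv$ for all $v\in K_i$. Then $\nu\ge0$, and we may assume $\nu\in\Delta$. The matrix $A_\nu$ is positive semidefinite on $V_i$, so $\nu\in\Gamma$. But then $\nu^Tw=s-f_\nu(y)>0$, a contradiction.

Thus $w\in K_i$. By Carathéodory's theorem, there is $Z_i\subset V_i$ with at most $k$ elements such that $w$ lies in the cone generated by $S_i:=Q(Z_i)\cup\{e_1,\dots,e_k\}$.

Write $w=\sum_i\tau_iv_i$ as in Bárány's theorem. Let $I$ be the set of indices for which $v_i=Q(z_i)$ with some $z_i\in Z_i$, and put $z:=\sum_{i\in I}\sqrt{\tau_i}\,z_i$. All mixed terms vanish, so $Q(z)=\sum_{i\in I}\tau_iv_i\le w$ componentwise. Since $\nabla f_j(y)^Tz=0$, we get

$$f_j(y\pm z)=f_j(y)+z^TA_jz\le s.\qquad∎$$

### Appendix A.4. Proof of Theorem 3

Put

$$P':=P\cap[-1,1]^n,\qquad\Lambda:=4n^2,\qquad\gamma:=\frac{\delta}{8\Lambda},\qquad\eta:=\frac{\gamma^2}{6\Lambda}.$$

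The quantities $\|A_j\|$, $|\nabla f_j(x)|$, $|x|$ and $|x|^2$ are at most $\Lambda$ on $P'$.

*Step 1: a list of candidates.* Start the list with any rational point of $P'$. Let $\nu'$ run through a rational $\eta$-net of $\Delta$ in the $\ell_1$ norm. Discard $\nu'$ if $H:=A_{\nu'}+\frac\gamma2I$ has more than $k^4$ negative eigenvalues. Otherwise, compute a rational matrix $U$ with at most $k^4$ columns such that

$$\|U\|\le\Lambda,\qquad H+UU^T\succeq-\tfrac\gamma4I.$$

An approximate spectral factorization of the negative part of $H$ gives such a matrix in polynomial time.

Let $u$ run through a rational $\eta$-net of the Euclidean ball of radius $\Lambda^2$, in dimension equal to the number of columns of $U$. Add to the list the minimizer over $P'$ of

$$\psi(x):=f_{\nu'}(x)+\gamma|x|^2+|U^Tx-u|^2.$$

The Hessian of $\psi$ is at least $\frac\gamma2I$, so this is a convex quadratic program. It can be solved exactly in polynomial time [30]. The list has $(2n/\delta)^{O(k^4)}$ elements.

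*Step 2: some candidate $y$ has $f_\nu(y)<\delta/2$ for all $\nu\in\Gamma$.* This is trivial if $\Gamma=\emptyset$. Otherwise let $\varphi:=\max_{\nu\in\Gamma}f_\nu$, and let $y^\circ$ minimize $\varphi(x)+\gamma|x|^2$ over $P'$. Comparison with a solution of (3) in $P'$ gives $\varphi(y^\circ)\le\gamma\Lambda=\delta/8$.

By the formula for the directional derivative of a maximum, every $x\in P'$ satisfies

$$\max_{\nu\in\operatorname{conv}\Gamma}\,(\nabla f_\nu(y^\circ)+2\gamma y^\circ)^T(x-y^\circ)\ge0.$$

The minimax theorem then gives a single $\nu\in\operatorname{conv}\Gamma$ with

$$(\nabla f_\nu(y^\circ)+2\gamma y^\circ)^T(x-y^\circ)\ge0\quad\text{for all }x\in P'.\tag{A3}$$

This $\nu$ is a convex combination of at most $k$ points of $\Gamma$. So $A_\nu$ is positive semidefinite on a subspace of codimension at most $k^4$.

Take $\nu'$ in the net with $\|\nu'-\nu\|_1\le\eta$. Since $\Lambda\eta\le\gamma/2$, we have $H\succeq A_\nu$, and $\nu'$ is not discarded. Take $u$ in the second net with $|u-U^Ty^\circ|\le\eta$, and let $y$ be the resulting candidate.

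The gradient $\nabla\psi(y^\circ)$ differs from the vector in (A3) by at most $3\Lambda\eta$. Strong convexity, the optimality of $y$, and (A3) give

$$\tfrac\gamma2|y-y^\circ|^2\le(\nabla\psi(y)-\nabla\psi(y^\circ))^T(y-y^\circ)\le3\Lambda\eta\,|y-y^\circ|.$$

Thus $|y-y^\circ|\le\gamma$. As $\varphi$ is $\Lambda$-Lipschitz on $P'$, we get $\varphi(y)\le\delta/8+\Lambda\gamma=\delta/4$.

*Step 3: finding $z$.* Grigoriev and Pasechnik [8] showed that, for a fixed number of rational quadratic equations, one can decide real solvability and compute an algebraic solution in polynomial time. Squared slack variables extend this to inequalities.

For each candidate $y$, apply this result to the $2k$ inequalities $f_j(y\pm z)\le\delta/2$ in the unknown $z$. By Step 2 and Lemma 2, one of these systems is solvable. Round its solution to a rational vector, changing each value $f_j(y\pm z)$ by at most $\delta/2$. ∎

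### Appendix A.5. Proof of Theorem 4

We use the following result of Harrow and Montanaro [24] (Lemmas 6 and 7 and Section 4), which builds on Reference [23]. See also Section 9.2 of Reference [14].

**Proposition A1.** *Fix $0<\tau<1$. To each 3-CNF formula with $\ell$ clauses one can associate a Hermitian operator $0\preceq E\preceq I$ on $\mathbb C^N\otimes\mathbb C^N$ with the following properties. The maximum of $\langle u\otimes v,E(u\otimes v)\rangle$ over unit vectors $u,v$ equals $1$ if the formula is satisfiable, and is at most $\tau$ otherwise. Moreover, $N=2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$, and $E$ can be computed to any inverse-polynomial accuracy in time polynomial in $N$.*

Let $G$ be a standard normal variable, and let $h_r$ be the Hermite polynomials, normalized by $\mathbb E\,h_r(G)^2=1$. To a symmetric tensor $T$ of order $r$ over $\mathbb R^D$ corresponds its Wiener chaos polynomial $H_T$. It depends linearly on $T$, and $H_{\phi^{\otimes r}}(\xi)=h_r(\phi^T\xi)$ for unit vectors $\phi$.

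For a tuple $x=(T_2,\dots,T_R)$ of symmetric tensors of orders $2,\dots,R$, put $H_x:=\sum_rH_{T_r}$ and $|x|^2:=\sum_r|T_r|^2$. A *flattening* of $T_r$ is its arrangement as a $D^j\times D^{r-j}$ matrix with $0<j<r$.

The next lemma is the moment form of the criterion in References [25,26].

**Lemma A1.** *Let $|x|=1$, and suppose that all flattenings of all $T_r$ have spectral norm at most $\kappa$. If $\zeta$ is a standard normal vector in $\mathbb R^D$, then*

$$|\mathbb E\,H_x(\zeta)^j-\mathbb E\,G^j|\le C(j,R)\,\kappa,$$

*where $C(j,R)$ does not depend on $D$.*

**Proof.** We use the diagram formula [31]. It expresses $\mathbb E\prod_{i=1}^jH_{T_{r_i}}(\zeta)$ as $\prod_i(r_i!)^{-1/2}$ times a sum of complete contractions. The sum runs over the pairings of all tensor slots in which no two slots of the same factor are paired. Each pairing defines a multigraph on the $j$ factors.

First consider the pairings in which every component has two vertices. The two factors in a component have the same order $r$, and their $r!$ pairings together contribute $|T_r|^2$. Summing over the orders and using $|x|=1$, these terms add up to the number of perfect matchings of $j$ points. This number is $\mathbb E\,G^j$.

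In any other pairing, some factor has two distinct neighbors. Contracting it with one of them multiplies a flattening by a matrix of Frobenius norm at most $1$. The resulting tensor has norm at most $\kappa$. By the Cauchy–Schwarz inequality, the norm is submultiplicative when two tensors are contracted along all their common slots. So the complete contraction is at most $\kappa$ in absolute value. The number of terms depends only on $j$ and $R$. ∎

We now give the reduction. We may assume that $\varepsilon$ is rational.

*Step 1: constants.* Put $\rho:=\varepsilon^2/3$. For even $R$, define

$$\sigma^2:=\frac{\mathbb E\,G^{2R}}{(\mathbb E\,G^R)^2}-1\ge2^{R/2}-1,\qquad\pi(s):=\frac1\sigma\Big(1-\frac{s^R}{\mathbb E\,G^R}\Big).$$

Fix $R$ so that $1/\sigma\le\rho$. The polynomial $\pi$ is even, and $\pi(G)$ has mean $0$ and variance $1$. Hence

$$\pi=\sum_{r=2}^R\pi_rh_r,\qquad\sum_r\pi_r^2=1,\qquad\pi(s)\le\rho\ \text{ for all } s\in\mathbb R.\tag{A4}$$

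The normal law is determined by its moments, and $\Pr[G\le\varepsilon]<\frac12+\frac\varepsilon2$. By the method of moments, there are $J$ and $\kappa_0>0$ such that every random variable $Y$ satisfies

$$\max_{j\le J}|\mathbb E\,Y^j-\mathbb E\,G^j|\le\kappa_0\quad\Longrightarrow\quad\Pr[Y\le\varepsilon]<\tfrac12+\varepsilon.\tag{A5}$$

Fix a rational $\tau\in(0,1)$ with $2\sqrt\tau\max_{j\le J}C(j,R)\le\kappa_0/2$, and take $E$ from Proposition A1. All these constants depend only on $\varepsilon$.

*Step 2: a real operator.* Put $D:=N^4$. Identify $\mathbb R^D$ isometrically with the Hermitian operators on $\mathbb C^N\otimes\mathbb C^N$. Then $\mathbb R^D\otimes\mathbb R^D$ consists of the Hermitian operators $Z$ on four copies of $\mathbb C^N$. Define a real symmetric operator $W$ by

$$\langle Z,WZ\rangle=\operatorname{tr}(E_{14}Z^2),$$

where $E_{14}$ is $E$ acting on the first and fourth copies. Clearly $0\preceq W\preceq I$.

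For unit $X,Y\in\mathbb R^D$, the operators $X^2$ and $Y^2$ are positive semidefinite with trace one. Taking partial traces shows that $\operatorname{tr}(E_{14}(X^2\otimes Y^2))$ is an average of values of $E$ at unit product vectors. So, if the formula is unsatisfiable,

$$\langle X\otimes Y,W(X\otimes Y)\rangle\le\tau|X|^2|Y|^2\quad\text{for all }X,Y.\tag{A6}$$

If it is satisfiable, let $u,v$ attain the value $1$ in Proposition A1. The unit vector $\phi:=uu^*\otimes vv^*\in\mathbb R^D$ then satisfies $\langle\phi\otimes\phi,W(\phi\otimes\phi)\rangle=1$.

*Step 3: the variables.* For $2\le r\le R$, consider the quadratic form $\langle T,(W\otimes I)T\rangle$ on symmetric tensors of order $r$. It has at most $D^r$ eigenvalues. We can therefore compute a threshold in $(1-\tau,1)$ at distance at least $\tau/(8D^r)$ from all of them. Let $U_r$ be the span of the eigenvectors whose eigenvalues exceed this threshold. The space of variables is

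$$\mathcal U:=U_2\oplus\dots\oplus U_R.$$

If the formula is satisfiable, then $\phi^{\otimes r}$ attains the largest possible value $1$ of the form. Hence $\phi^{\otimes r}\in U_r$ for all $r$. In particular, if $\mathcal U=\{0\}$, we declare the formula unsatisfiable.

Suppose that the formula is unsatisfiable. Let $T\in U_r$ have norm one, and let $u,v$ be unit tensors of orders $j$ and $r-j$, with $0<j<r$. Let $W'$ denote $W$ acting on slots $j$ and $j+1$. By the symmetry of $T$, we have $\langle T,(I-W')T\rangle\le\tau$. Expanding $u$ and $v$ in the other slots and applying (A6) gives $\langle u\otimes v,W'(u\otimes v)\rangle\le\tau$.

The Cauchy–Schwarz inequality for $W'$ and for $I-W'$ now yields

$$|\langle T,u\otimes v\rangle|\le|\langle T,W'(u\otimes v)\rangle|+|\langle T,(I-W')(u\otimes v)\rangle|\le2\sqrt\tau.\tag{A7}$$

Thus Lemma A1 applies, with $\kappa=2\sqrt\tau$, to every unit $x\in\mathcal U$.

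*Step 4: the inequalities.* For unit $x$ and $j\le J$, the polynomial $H_x^j$ has degree at most $JR$. The absolute values of its coefficients sum to at most $D^{O(1)}$.

Take $DK^2$ uniform random signs that are $JR$-wise independent, and split them into $D$ groups of $K^2$. Let the coordinates of $\xi\in\mathbb Q^D$ be the group sums divided by $K$. Each monomial of degree at most $JR$ has the same expectation under $\xi$ and $\zeta$, up to $O(K^{-2})$. So, for a suitable integer $K=D^{O(1)}$,

$$|\mathbb E\,H_x(\xi)^j-\mathbb E\,H_x(\zeta)^j|\le\kappa_0/2\qquad(|x|=1,\ j\le J).\tag{A8}$$

The signs can be realized on an explicit uniform sample space of size $m=D^{O(1)}$ [32]. Let $\xi_1,\dots,\xi_m$ be the corresponding values of $\xi$.

Identify $\mathcal U$ with $\mathbb R^n$ by an orthonormal basis, and define $\hat c_i$ by $\hat c_i^Tx=H_x(\xi_i)$. Because of the spectral gaps in Step 3, such a basis can be approximated to any inverse-polynomial accuracy in time $D^{O(1)}$. We can therefore compute rational vectors $\tilde c_i$ with $|\tilde c_i-\hat c_i|\le\rho$. Our instance of (4) has $c_i:=\tilde c_i/(2\rho)$.

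*Step 5: correctness.* If the formula is satisfiable, then $x:=(\pi_r\phi^{\otimes r})_{r=2}^R$ is a unit vector of $\mathcal U$. By (A4),

$$\tilde c_i^Tx\le\pi(\phi^T\xi_i)+\rho\le2\rho\quad\text{for all } i.$$

This is case (1).

Suppose that the formula is unsatisfiable, and let $|x|\ge\varepsilon$. If $c_i^Tx\le1$, then

$$H_{x/|x|}(\xi_i)\le2\rho/\varepsilon+\rho\le\varepsilon.$$

By (A7), Lemma A1 and (A8), the variable $Y=H_{x/|x|}(\xi)$ satisfies the hypothesis of (A5). So fewer than $(1/2+\varepsilon)m$ inequalities hold at $x$. This is case (2).

The construction takes time $D^{O(1)}=2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$. An algorithm as in Theorem 4 would therefore decide satisfiability in time $2^{\ell^{\omega/2}\,\mathrm{polylog}\,\ell}=2^{o(\ell)}$, contradicting ETH. ∎
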